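# Only the Envy-Set Matters: A Short Proof of the Sample Complexity of Learning a Stable Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In many two-sided markets, one side (the agents) must learn its preferences over the other side (the arms) from noisy rewards. Hosseini, Roy, and Zhang showed that arm-proposing deferred acceptance with arm elimination finds the arm-optimal stable matching $\underline m$ with probability $1-\alpha$ from $\tilde O(|ES(\underline m)|\Delta^{-2}\log\alpha^{-1})$ samples. Here $ES(\underline m)$ is the envy-set and $\Delta$ is the minimum preference gap. We give a short proof of their theorem, for the same algorithm and with the same failure probability. It rests on two observations: deferred acceptance needs correct comparisons only inside the envy-set, and the algorithm always pulls the less sampled of two competing arms.

## 1 Introduction

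A two-sided market pairs agents with arms according to the preferences of both. The usual goal is a *stable* matching, which the Deferred Acceptance (DA) algorithm of Gale and Shapley [1962] computes when preferences are known. On an online platform, agents often discover their preferences only by trying partners, and one wants to know how many trials stability requires.

Hosseini, Roy, and Zhang [2024], henceforth HRZ, address this with the *AE arm-DA* algorithm. Arms propose, and an agent with two offers samples them until their confidence intervals separate. We call such a comparison a *duel*. Their main result (Theorem 5) bounds the number of samples in terms of the envy-set of $\underline m$, which consists of the pairs one must inspect to verify that $\underline m$ is stable.

A proof has to deal with two kinds of dependence between duels. Samples carry over, so two arms may enter a duel with very different sample sizes. Moreover, the outcome of one duel determines which duels come later.

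**Example 1.** Let three agents all rank $b_1\succ b_2\succ b_3$, and let the arms' preferences be

$$b_1:\ \underline{a_1}\succ a_3\succ a_2,\qquad b_2:\ a_1\succ \underline{a_2}\succ a_3,\qquad b_3:\ \underline{a_3}\succ a_2\succ a_1 .$$

The matching $\underline m$ is underlined, and its envy-set is $\{(a_1,b_1),(a_1,b_2)\}$. If $a_1$ mistakenly rejects $b_1$, then $b_1$ and $b_3$ duel at $a_3$. So the algorithm can sample outside the envy-set, and restricting a union bound to that set needs justification.

**Our contributions.** We handle each dependence in a few lines, without tracking sample sizes from duel to duel. Lemma 1 shows that the behavior of the comparison procedure outside the envy-set is irrelevant. Lemma 2 concerns two intervals with *arbitrary* sample sizes, so it applies directly at the moment of any pull. The theorem of HRZ follows at once (Theorem 1). Table 1 compares the two proofs. The same lemmas also give two of their results on uniform sampling (Section 5).

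| Step | Proof of HRZ | This proof |
|---|---|---|
| Only envy pairs are sampled | Stated without proof | Lemma 1 |
| Duels are correct | Refers to the analysis of uniform sampling (their Theorem 3) | Disjoint intervals are ordered |
| Samples per pair are capped | Induction over duels, equalizing the two sample sizes in each | A pull goes to the less sampled arm |
| Size of the cap | Appendix lemma with nested logarithms (their Lemma 6) | $\log x\le x$ |

*Table 1: The steps of the two proofs. Both use the Gale–Shapley theorem and the same union bound.*

### 1.1 Related Works

**Stable matching markets.** Gale and Shapley [1962] proved that DA is optimal for the proposing side, and McVitie and Wilson [1971] gave the version with one proposal at a time. Gonczarowski et al. [2014, Appendix F] and Bampis et al. [2024, Theorem 6] showed that DA is optimal in the number of comparisons it asks of the receiving side. The noiseless half of Lemma 1 is essentially the observation behind those results. The other half is the familiar decision-tree argument that answers to unasked queries can be changed freely. Sun et al. [2026] use a related idea, certifying a DA outcome by checking the comparisons along its trace.

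**Bandit learning in matching markets.** Liu et al. [2020] began the regret analysis of these markets. Kong and Li [2024] and Kong et al. [2025] bound the regret of arm-proposing schemes. Athanasopoulos et al. [2025] and Pagare et al. [2025] study the sample complexity of other identification algorithms. We know of no proof of the envy-set bound for AE arm-DA other than that of HRZ.

The algorithm, the envy-set, the theorem, and the good event used below are all due to HRZ. Our statistical tools are standard. Separating confidence intervals that are valid at all times goes back to Even-Dar et al. [2006], and the threshold $\Delta/4$ appears in both HRZ and Athanasopoulos et al. [2025]. Bounding a sample size at the moment of a pull is familiar from Auer et al. [2002]. Our logarithmic estimate is a variant of Lemma A.1 of Shalev-Shwartz and Ben-David [2014].

## 2 Preliminary

Logarithms are natural, and $\zeta(\beta)=\sum_{t\ge1}t^{-\beta}$, so $\zeta(\beta)<2$ for $\beta\ge2$. The notation $\tilde O$ hides factors logarithmic in $N$, $K$, $\Delta^{-1}$ and $\log\alpha^{-1}$, in the usual regime $\Delta=O(1)$, $\alpha\le 1/2$. Our explicit bounds hold for every $\Delta>0$.

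**Problem setup.** There are agents $a_1,\dots,a_N$ and arms $b_1,\dots,b_K$. We take $K\ge2$, since with one arm nothing is sampled. Each arm $b_j$ has a known strict order $\succ_{b_j}$ on the agents. Each agent $a_i$ ranks the arms by unknown utilities $\mu_{i,j}$, and
$$\Delta=\min_i\min_{j\ne k}|\mu_{i,j}-\mu_{i,k}|>0 .$$
Everyone prefers any partner to being unmatched.

**Stable matching.** Write $m(x)$ for the partner of $x$ in a matching $m$, with $m(x)=\emptyset$ if there is none. The matching is *stable* if no agent and arm both prefer each other to their partners. The stable matching that every arm weakly prefers to all other stable matchings is denoted by $\underline m$.

*Arm-proposing DA* repeats the following step as long as possible. Some unmatched arm proposes to its favorite agent among those it has not yet approached. An unmatched agent accepts. A matched agent holds a *duel* between the proposer and her current arm, keeps the winner, and rejects the loser. A duel is *correct* if it terminates and the winner has the larger utility.

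We use one classical result [Gale and Shapley, 1962; McVitie and Wilson, 1971; see Gusfield and Irving, 1989, Chapter 1].

**Fact 1.** *If every duel is correct, arm-proposing DA terminates and returns $\underline m$, whatever the order of proposals.*

**Rewards and preferences.** Each pair $(a_i,b_j)$ has an i.i.d. sequence of rewards, which we regard as drawn in advance. Each pull reveals the next reward, and $\hat\mu_{i,j}(t)$ is the average of the first $t$. A reward $X$ has mean $\mu_{i,j}$ and is 1-subgaussian, meaning that $\mathbb E\,e^{\lambda(X-\mu_{i,j})}\le e^{\lambda^2/2}$ for all real $\lambda$ (see also Remark 2). Markov's inequality applied to $e^{\pm xt(\hat\mu_{i,j}(t)-\mu_{i,j})}$ gives

$$P\big(|\hat\mu_{i,j}(t)-\mu_{i,j}|\ge x\big)\le 2e^{-tx^2/2}\qquad(x>0,\ t\ge1).\tag{1}$$

## 3 Deferred Acceptance with Unreliable Duels

We begin with the part of the argument that involves no probability.

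**Definition 3.1** (HRZ). Let $m$ be a stable matching. If no arm $b_j$ satisfies $a_i\succ_{b_j}m(b_j)$, put $ES_i(m)=\emptyset$. Otherwise, let $ES_i(m)$ consist of all such arms together with $m(a_i)$. The *envy-set* is $ES(m)=\{(a_i,b_j): b_j\in ES_i(m)\}$.

Call a duel at $a_i$ *internal* if both of its arms lie in $ES_i(\underline m)$.

**Lemma 1.** *Run arm-proposing DA with any duel procedure that is correct on internal duels. Then every duel is internal, and the run returns $\underline m$.*

*Proof.* Suppose first that all duels are correct, so that the run returns $\underline m$ by Fact 1. Arms propose in decreasing order of preference. Hence an arm that proposes to $a_i$ either is $\underline m(a_i)$ or prefers $a_i$ to its partner in $\underline m$. Of the two arms in a duel at $a_i$, at least one is of the second kind, so both lie in $ES_i(\underline m)$.

In general, modify the procedure to give the correct answer on every non-internal duel. By the first case, the modified run returns $\underline m$ and holds only internal duels. It therefore never uses the modification, so it is the original run. ∎

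## 4 The Arm Elimination DA Algorithm

Fix $\beta>1$. After $t\ge1$ pulls, the pair $(a_i,b_j)$ has the open confidence interval

$$I_{i,j}(t)=\big(\hat\mu_{i,j}(t)-r(t),\ \hat\mu_{i,j}(t)+r(t)\big),\qquad r(t)=\sqrt{2\beta\log(Kt)/t}.$$

An unsampled pair has $I_{i,j}(0)=\mathbb R$.

> **AE arm-DA** (Algorithms 2 and 3 of HRZ). Run arm-proposing DA, retaining all samples from one duel to the next. In a duel, as long as the current intervals of the two arms intersect, the agent pulls the arm she has sampled less often, breaking ties arbitrarily. Then the arm with the larger sample mean wins.

HRZ also allow a sample budget, beyond which the run is cut off. Any budget at least as large as the bound in Theorem 1 leaves that theorem unchanged.

### 4.1 Comparing Two Arms

Call a pair $(a_i,b_j)$ *accurate* if $\mu_{i,j}\in I_{i,j}(t)$ for all $t$. This is a property of its reward sequence alone. Put

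$$c=\frac{64\beta}{\Delta^2},\qquad \tau=\big\lceil c\log(1+cK)\big\rceil .$$

**Lemma 2.** *Let $(a_i,b_j)$ and $(a_i,b_k)$ be distinct accurate pairs, and let $s,t\ge0$ be any sample sizes.*

*(i) If $I_{i,j}(s)$ and $I_{i,k}(t)$ are disjoint, the arm with the larger sample mean has the larger utility.*

*(ii) If $\min\{s,t\}\ge\tau$, these two intervals have disjoint closures.*

*Proof.* (i) One interval lies to the left of the other, and each contains both its sample mean and its true mean.

(ii) For $n\ge\tau$, the inequality $\log x\le x$ gives
$$c\log(Kn)=c\log(cK)+c\log(n/c)\le 2n,$$
which says exactly that $r(n)\le\Delta/4$. So every point in the closure of either interval is at distance less than $\Delta/2$ from the corresponding true mean. The two true means are at least $\Delta$ apart. ∎

### 4.2 Sample Complexity

**Theorem 1** (Theorem 5 of HRZ, with explicit constants). *With probability at least $1-2\zeta(\beta)|ES(\underline m)|K^{-\beta}$, AE arm-DA terminates, returns $\underline m$, and draws at most $\tau|ES(\underline m)|$ samples.*

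*In particular, let $\alpha\in(0,1)$ and $\beta=\max\{2,\ \log(4NK/\alpha)/\log K\}$. Then with probability at least $1-\alpha$ the algorithm returns $\underline m$ with sample complexity*
$$\tilde O\Big(\frac{|ES(\underline m)|}{\Delta^2}\log\alpha^{-1}\Big).$$

*Proof.* By (1), a given pair fails to be accurate with probability at most $\sum_{t\ge1}2(Kt)^{-\beta}=2\zeta(\beta)K^{-\beta}$. So with the stated probability, all pairs in the fixed set $ES(\underline m)$ are accurate. Assume that they are.

In an internal duel, a pull occurs only when the two intervals intersect. By Lemma 2(ii), the smaller sample size is then below $\tau$, and that is the one the pull increases. Hence the duel ends within $2\tau$ pulls, and it is correct by Lemma 2(i). By Lemma 1, the algorithm returns $\underline m$ and holds only internal duels. Thus it pulls only pairs in $ES(\underline m)$, each at most $\tau$ times.

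For the given $\beta$, the failure probability is at most $4NK\cdot K^{-\beta}\le\alpha$. Also $\beta=O(\log(NK/\alpha))$, so $\tau=\tilde O(\Delta^{-2}\log\alpha^{-1})$. ∎

**Remark 1.** The finer estimates inside the proof of HRZ are retained. The failure probability above is the same as theirs, and $\tau$ has the order $\frac{\beta}{\Delta^2}\log\frac{\beta K}{\Delta^2}$ of their cap $T^*=\min\{t\ge1:r(t)\le\Delta/4\}$. One may even replace $\tau$ by $T^*$. Indeed, we used only that $r(n)\le\Delta/4$ for $n\ge\tau$, and $r$ is nonincreasing on the positive integers because $(1+1/t)^t\le Kt$.

HRZ tune $\beta$ using $|ES(\underline m)|$ in place of $NK$, which the first statement also permits. We use $NK$ because the learner knows it.

**Remark 2.** Our definition of subgaussianity is that of Lattimore and Szepesvári [2020], on which the proofs of HRZ rely. A footnote of HRZ states the tail version, which for centered noise $Y$ reads $P(|Y|>x)\le2e^{-x^2/2}$. This implies $\mathbb E\,e^{\lambda Y}\le e^{C\lambda^2/2}$ for an absolute constant $C\ge1$ [Vershynin, 2018, Proposition 2.5.2]. Under that convention the exponent in (1) is divided by $C$, and the same proof applies once $\beta$ is multiplied by $C$.

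## 5 Uniform Sampling DA Algorithms

The two lemmas also recover two further results of HRZ. The first is a probability bound for a fixed budget, here in non-asymptotic form.

**Corollary 1** (Theorem 2(ii) of HRZ). *Sample every pair $n\ge1$ times and run arm-proposing DA on the sample means. The output is $\underline m$ with probability at least $1-2|ES(\underline m)|e^{-\Delta^2n/8}$.*

*Proof.* By (1), with this probability every pair in $ES(\underline m)$ has estimation error below $\Delta/2$. Internal duels are then correct, and Lemma 1 applies. ∎

The second concerns uniform sampling with a stopping rule. This algorithm sweeps through all $NK$ pairs repeatedly, sampling each once per sweep, until every agent's intervals have pairwise disjoint closures. It then runs DA on the sample means, with either side proposing.

**Corollary 2** (Theorem 3 of HRZ). *With $\beta$ as in the second part of Theorem 1, this algorithm returns a stable matching after at most $NK\tau=\tilde O(NK\Delta^{-2}\log\alpha^{-1})$ samples, with probability at least $1-\alpha$.*

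*Proof.* All $NK$ pairs are accurate with probability at least $1-4NK\cdot K^{-\beta}\ge1-\alpha$. Sampling then stops within $\tau$ sweeps by Lemma 2(ii), and DA receives the true preferences by Lemma 2(i). ∎

## 6 Conclusion and Future Work

The envy-set bound splits into a statement about DA that involves no statistics and a statement about two intervals that involves no matching. Since Lemma 1 allows any duel procedure, other sequential tests can be substituted without changing the matching argument.

Like the theorem of HRZ, our bound holds with high probability. It does not control the cost of a run after an incorrect duel, which may leave the envy-set as in Example 1. A bound on the expected number of samples would need an analysis of those runs.

## References

- A. Athanasopoulos, A.-M. George, and C. Dimitrakakis. Probably correct optimal stable matching for two-sided markets under uncertainty. *AAMAS*, 2025. arXiv:2501.03018.
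- P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.
- E. Bampis, K. Dogeas, T. Erlebach, N. Megow, J. Schlöter, and A. Trehan. Competitive query minimization for stable matching with one-sided uncertainty. arXiv:2407.10170, 2024.
- E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7:1079–1105, 2006.
- D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1):9–15, 1962.
- Y. A. Gonczarowski, N. Nisan, R. Ostrovsky, and W. Rosenbaum. A stable marriage requires communication. arXiv:1405.7709, 2014.
- D. Gusfield and R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.
- H. Hosseini, S. Roy, and D. Zhang. Putting Gale & Shapley to work: Guaranteeing stability through learning. *NeurIPS*, 2024. arXiv:2410.04376.
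- F. Kong and S. Li. Improved bandits in many-to-one matching markets with incentive compatibility. *AAAI*, 2024. arXiv:2401.01528.
- F. Kong, J. Tang, M. Li, P. Lu, J. C. S. Lui, and S. Li. Bandit learning in matching markets with indifference. *ICLR*, 2025.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- L. T. Liu, H. Mania, and M. I. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.
- D. G. McVitie and L. B. Wilson. The stable marriage problem. *Communications of the ACM*, 14(7):486–490, 1971.
- T. Pagare, A. Bandyopadhyay, and S. Juneja. Optimal algorithms for bandit learning in matching markets. arXiv:2509.14466, 2025.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- H. Sun, J. Mao, W. Jiang, M. Xiao, and S. Liu. DataCupid: Stable matching repair for training data acquisition with delayed feedback. arXiv:2610.12960, 2026.
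- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
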